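# Expressing ω-regular Games with Imperfect Information in the Epistemic μ-calculus with Synchronous Perfect Recall

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine for which ω-regular objectives, observable or not, the epistemic μ-calculus can state that a player with synchronous perfect recall has a winning strategy in a finite two-player game. The answer depends on the *sections* of the objective, obtained by fixing the sequence of observations. The calculus itself expresses exactly the objectives that satisfy a locality condition and whose sections are open relative to the closure of the objective. With past operators, or after a product with a finite monitor, it expresses exactly the objectives with $G_\delta$ sections. Both criteria are decidable in polynomial time on deterministic parity automata.

Auxiliary agents who see at least what the player sees add nothing to the second class as long as the formula is non-mixing. In particular, a hidden co-Büchi objective remains inexpressible. With a monitor and a form of common knowledge between two such agents, every ω-regular objective becomes expressible on finite games. The negative results assume two actions and three observable signals on which the objective does not depend.

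## 1. INTRODUCTION

The modal μ-calculus defines the winner of every ω-regular game with perfect information, by a formula that depends only on the objective. Its epistemic extension was meant to play the same role under imperfect information. Bozianu, Dima and Enea [2] proved that, with synchronous perfect recall, model checking is decidable for *non-mixing* formulas, whose fixpoints cannot build common knowledge between agents with incomparable observations. One of their main intended applications was to games whose objective the player cannot observe. They treated until objectives by adding a bookkeeping component to the system, and they proposed a fixpoint formula for parity objectives.

That last formula is not correct for hidden priorities. With priorities 1 and 2 and a single action it reads
$$\nu Z_2.\mu Z_1.K_a\big((p_1\wedge[\alpha]Z_1)\vee(p_2\wedge[\alpha]Z_2)\big).$$
Take two indistinguishable runs with priorities $1212\ldots$ and $2121\ldots$. Both are winning. Yet priority 1 is possible at every instant, so the inner fixpoint is empty. One is left to ask which objectives can be expressed, and how much bookkeeping helps.

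Only particular cases were known. Observable objectives have fixpoint characterizations [4]. Bulling and Jamroga [3] found an expressivity gap for memoryless strategies, and fixpoint approximations for that setting are developed in [8]. The closest work is by Dima, Maubert and Pinchinat [5, 6]. They showed that reachability games are not definable under synchronous perfect recall, and deduced the failure of the Janin–Walukiewicz theorem in this setting. The proof in [5] uses a player who does not see her own actions. The obstacle it exhibits disappears when the system may record that the target has been visited.

We give a classification covering all ω-regular objectives. Strategies are deterministic and must win every play, and the player remembers her actions and observations. For the negative results, systems have at least two actions and three observable signals that the objective ignores. Over finite systems we prove the following.

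- The calculus defines an objective in the unmodified system if and only if the objective is *local* and *relatively open* (Theorem 7).
- Past operators and finite monitors each enlarge this class to exactly the objectives with $G_\delta$ sections. Non-mixing formulas get no further, even with both devices and any number of auxiliary agents at least as informed as the player (Theorem 11).
- With a monitor, mixing the observations of two such agents suffices for every ω-regular objective (Theorem 16).

Thus, when auxiliary agents are at least as informed as the player, hidden parity objectives require precisely the feature that the decidable fragment of [2] excludes.

The main lower bound has two steps. A diagonal argument, adapted from Arnold [1], produces an infinite system on which a given formula is wrong. We then show that non-mixing formulas define regular tree languages on the relevant family of systems, so the formula is also wrong on a finite system. The matching upper bound rests on a normal form for objectives with $G_\delta$ sections.

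Section 2 recalls the classical tools. Section 3 introduces the games, the calculus and the conditions on objectives. Sections 4, 5 and 6 prove the three theorems, and Section 7 contains some comments.

## 2. PRELIMINARIES

**Words:** We fix a finite alphabet $\Sigma=O\times H$, whose letters have an observable and a hidden part. The projection on $O$ is denoted $\mathsf{obs}$ and is extended to words. Two words are *alike* if they have the same projection.

An *objective* is an ω-regular set $W\subseteq\Sigma^\omega$. Its *sections* are the sets $W\cap\mathsf{obs}^{-1}(o)$ for $o\in O^\omega$. The *residual* of $u\in\Sigma^*$ is $\{x\mid ux\in W\}$, and $u$ is *live* if its residual is nonempty. The topological closure $\overline W$ consists of the infinite words all of whose prefixes are live.

**Automata and games:** A parity condition requires the largest priority seen infinitely often to be even. The *priority* of a finite run is the largest priority of the states it enters. Parity games are played by Even and Odd, with finitely many priorities, and a player who cannot move loses. A *tree* is a labelling of $\Delta^*$ by a finite set, for a finite set $\Delta$ of directions. It is *regular* if it has finitely many distinct subtrees.

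We use the following facts, for which see [7].

- Parity games are positionally determined. Even's winning region is the nested fixpoint of the controllable predecessor operator, with $\nu$ for even priorities, $\mu$ for odd ones, and larger priorities outermost.
- A set of infinite words is definable in monadic second-order logic (MSO) iff a deterministic parity automaton recognizes it. If nonempty, it contains an ultimately periodic word.
- A set of trees is MSO-definable iff a parity tree automaton recognizes it. If nonempty, it contains a regular tree.

We also use Landweber's theorem [11]: an ω-regular set is $G_\delta$ iff a deterministic Büchi automaton recognizes it.

The first part of the next lemma is the narrowing construction of Kupferman and Vardi [9].

LEMMA 1.

1. *Let $\rho:\Gamma^*\to\Delta^*$ be computed by a deterministic finite transducer that emits at most one letter per letter read. If $L$ is an MSO-definable set of trees over $\Gamma^*$, then $\{\tau\mid\tau\circ\rho\in L\}$ is MSO-definable.*
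2. *Let $p:\Gamma\to\Delta$ be onto, and extend it to words. If an MSO formula defines $U_\tau\subseteq\Delta^*$ in each tree $\tau$, then some MSO formula defines $p^{-1}(U_\tau)$ in each tree $\tau\circ p$.*

PROOF. (1) In the acceptance game of an automaton for $L$ on $\tau\circ\rho$, replace each node $x$ by $\rho(x)$ together with the state of the transducer. This gives a bisimilar parity game on finitely many copies of $\Delta^*$. Its moves are MSO-definable in $\tau$, hence so is its winning region.

(2) Consider the nonempty prefix-closed subsets of $\Gamma^*$ in which every node has exactly one child over each letter of $\Delta$. Each is mapped by $p$ isomorphically onto $\tau$. Given $x$, quantify over such a set containing $x$ and evaluate the formula there. □

## 3. GAMES AND THE μ-CALCULUS OF KNOWLEDGE

### 3.1 Systems, formulas and monitors

We fix finite sets $Act\supseteq\{0,1\}$ of *actions* and $Sig\supseteq\{0,1,2\}$ of *signals*. Signals represent observable atoms that the objective does not mention.

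A **system** is a tuple $M=(Q,Q_0,\delta,\pi)$ with $\delta\subseteq Q\times Act\times Q$ and $\pi:Q\to\Sigma\times Sig$. Under each action, each state has a finite nonempty set of successors, among which the opponent chooses. The *view* of a state consists of its $O$-component and its signal. The initial set $Q_0$ is finite and nonempty, and its states share one view. The set $Q$ may be infinite unless we say otherwise.

A *history* is a finite path from $Q_0$, including its actions, and a *play* is an infinite one. Its *trace* is its sequence of $\Sigma$-labels. The player is the agent $a$. We write $x\sim_a y$ if the histories $x,y$ have the same actions and views. A *strategy* maps $\sim_a$-classes to actions. The system is **winning** for $W$ if there is a strategy all of whose plays have their trace in $W$.

Formulas are given by
$$\varphi::=\lambda\mid Z\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\langle\alpha\rangle\varphi\mid[\alpha]\varphi\mid K_b\varphi\mid P_b\varphi\mid\mu Z.\varphi\mid\nu Z.\varphi,$$
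where $\lambda$ is any test on the current label and $b$ is an agent. A formula denotes a set of histories. The modalities $\langle\alpha\rangle$ and $[\alpha]$ range over one-step extensions by $\alpha$. The operators $K_b$ and $P_b$ quantify, universally and existentially, over the $\sim_b$-class. Closed formulas can be negated by duality.

Formulas **with past** may also use $\langle\alpha^-\rangle$ and $[\alpha^-]$, the converse modalities on histories. We write $M\models\varphi$ if $\varphi$ holds at all initial histories.

Equivalently, Even wins the usual *evaluation game*. It opens with Odd choosing an initial history and continues on pairs (history, subformula). Even moves at disjunctions and existential operators, and Odd at their duals. Priorities depend only on the subformula and are 0 except at variables.

*Definition 1.* A **monitor** $\mathcal C$ has a finite set of states with a start state $c_0$, a finite nonempty set $Ann$ of *announcements*, and a transition function $\gamma$ whose values are nonempty sets of states. The product $M\otimes\mathcal C$ has actions $Act\times Ann$ and states $(q,c)$, labelled $(\pi(q),c)$. Its transitions are
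$$(q,c)\xrightarrow{(\alpha,k)}(q',c')\quad\text{for }(q,\alpha,q')\in\delta\text{ and }c'\in\gamma\big(c,(\alpha,k),\pi(q')\big).$$
Its initial states are the pairs $(q,c)$ with $q\in Q_0$ and $c\in\gamma(c_0,\bot,\pi(q))$.

An *event* is a pair consisting of the action just taken (initially $\bot$) and the label reached. The monitor also specifies finitely many agents, including $a$, each with an observation function on events. Two histories are $\sim_b$-equivalent if $b$ observes the same sequence along them. The observation of $a$ must determine the action and the view.

Agent $b$ is *at least as informed as* $b'$ if the observation of $b$ determines that of $b'$. The monitor is **informed** if all its agents are at least as informed as $a$.

The bookkeeping for until objectives in [2] is a monitor in this sense. In the absence of a monitor, $a$ is the only agent.

Consider the graph that links each subformula occurrence to its immediate subformulas, and each variable to its binder. A formula is **non-mixing** if, in each strongly connected component of this graph, the agents of the epistemic operators are pairwise comparable in informedness. This includes the non-mixing instances of [2], since the epistemic operators of a component are all non-closed at the body of its outermost binder.

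*Definition 2.* A closed formula $\varphi$ **defines** $W$ if, for every finite system $M$, we have $M\models\varphi$ iff $M$ is winning for $W$. It defines $W$ **with the monitor** $\mathcal C$ if the same holds with $M\otimes\mathcal C\models\varphi$ in place of $M\models\varphi$.

### 3.2 Three conditions on objectives

*Definition 3.* The objective $W$:

- is **local** if there is $k\ge1$ such that, whenever $u,u'$ are alike, $|y|=k$, and $uy,u'y$ are both live, the words $uy$ and $u'y$ have the same residual;
- is **relatively open** if every $x\in W$ has a prefix such that each word of $\overline W$ that is alike to $x$ and has this prefix belongs to $W$;
- **has $G_\delta$ sections** if each of its sections is a countable intersection of open sets.

EXAMPLE 2. Let $p,q$ be hidden atoms and $o$ an observable one.

| Class | Examples |
|---|---|
| Local and relatively open | all observable objectives; $\Box p$; $\Diamond p\wedge\Box(p\to Xp)$ |
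| $G_\delta$ sections, but not in the first class | $\Diamond p$; $\Box(p\to\Box q)$; $\Box\Diamond p$; $\Box\Diamond o\to\Box\Diamond p$ |
| Some section is not $G_\delta$ | $\Diamond\Box p$; $\Box\Diamond p\to\Box\Diamond o$; hidden parity with an even priority below an odd one |

From now on, $\mathcal A$ is a complete deterministic parity automaton for $W$ with all states reachable. We write $W_r$ for the language of the state $r$, and call $r$ live if $W_r\neq\emptyset$. All words in the following patterns are nonempty.

- A **fork** consists of live states $r,r'$ with $W_r\ne W_{r'}$, alike words $u,u'$ leading from the initial state to $r,r'$, and a word $g$ that loops at both states.
- A **slide** consists of a state $r$, a live state $r'$ and alike words $g,y,\ell$. Here $g$ loops at $r$ with even priority, $y$ leads from $r$ to $r'$, and $\ell$ loops at $r'$ with odd priority.
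- A **flower** consists of alike loops $g,\ell$ at one state, where $g$ has even priority and $\ell$ has a larger odd priority.

Without the requirement that the loops be alike, flowers are classical [11, 14].

PROPOSITION 3. *$W$ is local iff $\mathcal A$ has no fork. $W$ is relatively open iff $\mathcal A$ has no slide.*

PROOF. Given a fork, the words $ug^k$ and $u'g^k$ refute locality for every $k$. Conversely, suppose locality fails when $k$ is the square of the number of states. Along the common suffix $y$, the two runs repeat a pair of states. These states are live and inequivalent, because the final ones are. This gives a fork.

Given a slide, let $u$ lead to $r$. The words $ug^ny\ell^\omega\in\overline W\setminus W$ are alike to $ug^\omega\in W$ and converge to it.

Conversely, the set of $o\in O^\omega$ over which relative openness fails is MSO-definable. If nonempty, it contains some $v_0v^\omega$. Call the positions $|v_0|+i|v|$ *cuts*, and let $x\in W$ witness the failure. The run on $x$ has a loop of even priority between two cuts, at some state $r$. Take an alike word of $\overline W\setminus W$ that agrees with $x$ beyond these cuts. Its run continues from $r$ to a loop of odd priority between two cuts, and all its states are live.

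The two loops and the connecting word project to powers of $v$. Extend the connecting word along the odd loop until its length is a common multiple of the two loop lengths. Rotate the odd loop accordingly and take powers of both loops. This gives a slide. □

Item 3 below can be seen as a finite-state analogue of Saint Raymond's theorem on Borel sets with $K_\sigma$ sections [15].

PROPOSITION 4. *The following are equivalent:*

1. *$W$ has $G_\delta$ sections.*
2. *$\mathcal A$ has no flower.*
3. *There are finitely many ω-regular sets $L_j\subseteq O^\omega$ and deterministic Büchi languages $B_j\subseteq\Sigma^\omega$ such that*
$$W=\{x\mid\text{for all }j,\ \mathsf{obs}(x)\in L_j\text{ implies }x\in B_j\}.$$

PROOF. Clearly (3) implies (1). Given a flower at a state reached by $u$, the words of $u\{g,\ell\}^\omega$ are all alike and form a Cantor set. Such a word is in $W$ iff it uses $\ell$ finitely often. These words form a countable dense subset, which is not $G_\delta$ by Baire's theorem. So (1) implies (2).

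Assume (2). The *profile* of $v\in O^+$ is the set of triples $(r,k,r')$ such that some word projecting to $v$ leads from $r$ to $r'$ with priority $k$. Taking profiles is a morphism onto a finite semigroup $\mathbb S$. By the profile of a word of $\Sigma^+$ we mean that of its projection.

For an idempotent $e\in\mathbb S$, let $L_e$ consist of the words $v_0v_1v_2\cdots$ in which every $v_i$ with $i\geq1$ has profile $e$. By Ramsey's theorem, the sets $L_e$ cover $O^\omega$.

For $(r,k,r)\in e$ with $k$ odd, let $R(e,r,k)$ be the set of words of profile $e$ that loop at $r$ with priority at most $k$. Let $F_e$ consist of the words $x_0x_1$ such that, for some such $r$ and $k$, the finite word $x_0$ leads to $r$ and every prefix of $x_1$ extends to a word of $R(e,r,k)$. The set $F_e$ is ω-regular and $F_\sigma$. Its complement $B_e$ is therefore a deterministic Büchi language. It remains to prove that
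$$\text{if }\mathsf{obs}(x)\in L_e,\text{ then }\quad x\notin W\iff x\in F_e.$$

Fix a factorization witnessing $\mathsf{obs}(x)\in L_e$. Let $r'$ be a state that occurs at infinitely many of its cuts, and let $k'$ be the largest priority seen infinitely often. Then $(r',k',r')\in e$.

If $k'$ is odd, split $x$ at a sufficiently late cut with state $r'$. Every factor from there to a later cut with state $r'$ is in $R(e,r',k')$, so $x\in F_e$.

Now suppose that $k'$ is even and that $x=x_0x_1\in F_e$, with witnesses $r,k$. Then $k'<k$. Take a prefix $w$ of $x_1$ that ends at a cut with state $r'$ and contains a whole factor of profile $e$ ending at that cut. Extend $w$ along $x_1$ to the next cut, and then to a word $ww'\in R(e,r,k)$. The profiles $s,s'$ of $w,w'$ satisfy
$$se=s,\qquad es'=s',\qquad ss'=e.$$
Put $f=s'es$. Following $w'$, then a loop of priority $k$ at $r$, then $w$, shows that $(r',k,r')\in f$.

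The elements $es$, $f$ and $s'e$ lie in the finite monoid $e\mathbb Se$, and $(es)f(s'e)=e$. In a finite monoid every factor of the identity is invertible. Hence $f^m=e$ for some $m\ge1$, and $(r',k,r')\in e$. Together with $(r',k',r')\in e$, this gives a flower, a contradiction. □

COROLLARY 5. *Each of the three conditions is decidable in time polynomial in the size of $\mathcal A$.*

PROOF. Emptiness and equivalence of states of a deterministic parity automaton are decidable in polynomial time. Once $r,r'$ are chosen, each pattern amounts to reachability tests in a product of at most three copies of $\mathcal A$ that records the largest priorities seen. □

### 3.3 Games on information sets, and schemes

A *branch* is a sequence $I_0\alpha_0I_1\alpha_1\cdots$ of $\sim_a$-classes and actions, in which $I_0$ is the class of the initial histories and each history in $I_{i+1}$ extends one in $I_i$ by $\alpha_i$. A play is *along* the branch if its prefixes lie in the $I_i$. A strategy is winning iff all plays along each of its branches have their trace in $W$.

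An *indicator* is a closed formula $K_a\psi$ or $P_a\psi$. Given finitely many indicators, the *record* of a branch lists, for each $i$, the current view, the truth values of the indicators at $I_i$, and $\alpha_i$.

The next proposition applies to systems, and also to products in which $a$ observes only the action and the view.

PROPOSITION 6. *For every ω-regular set $V$ of records, there is a formula that holds iff the player has a strategy whose branches all have their record in $V$. Outside the indicators and their negations, its only modal operators are $K_a$ and $[\alpha]$.*

PROOF. Take a deterministic parity automaton for $V$. For each of its states $r$, write
$$Z_r=\bigvee_{\lambda,\alpha}\big(\lambda\wedge K_a[\alpha]Z_{r\cdot(\lambda,\alpha)}\big),$$
where $\lambda$ ranges over the conjunctions fixing the view and the indicators. The right-hand sides always denote unions of classes. On such sets they form the controllable predecessor operator of the parity game on pairs (class, state), in which the player chooses an action and the opponent a next class. Nest the fixpoints according to the priorities, and eliminate simultaneous fixpoints by Bekić's rule. □

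For the lower bounds we describe systems by **schemes**. A scheme is a graph with *ordinary* vertices, which carry words of $\Sigma^+$, and *exits*, which carry ultimately periodic infinite words. Each edge has an action in $\{0,1\}$. An edge into an ordinary vertex also has a signal in $\{0,1\}$, which is 0 unless specified.

To obtain a system, replace each ordinary vertex by two chains of states spelling its word, one showing signal 0 and the other signal 1. Replace each exit by a lasso spelling its word and showing signal 2. An edge leads from the last states of its source to the first state of the appropriate chain or lasso of its target. Actions are ignored inside chains and lassos, and additional actions behave like 0. Initial vertices are entered with signal 0. A *step* is the traversal of an edge.

In our schemes, ordinary vertices reached after equally many steps carry alike words. Until an exit is taken, the player therefore learns only the signals.

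## 4. THE OBJECTIVES DEFINABLE IN THE UNMODIFIED SYSTEM

THEOREM 7. *An ω-regular objective is defined by a formula without past and without monitor iff it is local and relatively open.*

PROPOSITION 8. *Every local and relatively open objective is defined by such a formula.*

PROOF. Let $k$ witness locality. Use as indicators all formulas
$$P_a\big(\lambda_0\wedge\langle\alpha_1\rangle(\lambda_1\wedge\cdots\langle\alpha_k\rangle\lambda_k)\big),$$
where each $\lambda_i$ tests for one label.

Given a branch, call a word *real* if it is the trace of a history in some $I_i$. Let $E_i$ be the set of suffixes of length $k+1$ of the traces of histories in $I_{i+k}$. The set $E_i$ is determined by positions $i,\ldots,i+k$ of the record. Call a word of length greater than $k$ *plausible* if each of its factors at positions $i,\ldots,i+k$ belongs to $E_i$.

Let $V$ say that all plausible infinite words are in $W$. This is an MSO property of the record. The trace of a play along a branch is plausible, so a strategy ensuring $V$ is winning. By Proposition 6, it suffices to prove the converse.

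Fix a branch of a winning strategy. Every real word is live, since its history extends to a play of the strategy.

We claim that every plausible finite word has the same residual as some real word of the same length. Plausible words of length $k+1$ are real. Consider a longer one, $uy\sigma$, with $|y|=k$ and $\sigma\in\Sigma$. There is a real word $u'y\sigma$ with $u'$ alike to $u$. The word $u'y$ is live, and $uy$ is live by induction. Locality gives them the same residual, which proves the claim.

Now let $x$ be plausible and infinite. By the claim, $x\in\overline W$. For $i\ge k$, obtain $x^i$ from $x$ by replacing its first $i+1$ letters with a real word having the same residual. Then $x^i\in\overline W$, and $x^i\in W$ iff $x\in W$.

By König's lemma, a subsequence of the corresponding histories converges to a play along the branch. Its trace is in $W$, is alike to all the $x^i$, and is the limit of a subsequence of them. Relative openness gives $x^i\in W$ for some $i$. Hence $x\in W$. □

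For the converse we use the $a$-distinction of [2]. The *knowledge set* of a history is the set of last states of the histories in its class. The states of $\Delta_a(M)$ are the pairs $(q,S)$ where $S$ is a knowledge set and $q\in S$. Each transition $(q,\alpha,q')$ of $M$ leads from $(q,S)$ to $(q',S')$, where $S'$ consists of the $\alpha$-successors of $S$ that have the view of $q'$. Pairs with the same $S$ are indistinguishable.

Sending a history to its last state and knowledge set is a bisimulation, both for the forward transitions and for $\sim_a$. Formulas without past can therefore be evaluated in $\Delta_a(M)$. Below, $|\varphi|$ is the number of subformula occurrences in $\varphi$.

PROPOSITION 9. *If $\mathcal A$ has a fork, no formula without past defines $W$.*

PROOF. Exchanging $r$ and $r'$ if necessary, choose ultimately periodic words $z\in W_r\setminus W_{r'}$ and $z'\in W_{r'}$. Suppose $\varphi$ defines $W$, and let $n=|\varphi|+2$.

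For $w\in\{0,1\}^n$, let $T_w$ be a binary tree of vertices carrying $g$ that reads $n$ actions. It exits to $z'$ if they spell $w$, and to $z$ otherwise. For a nonempty proper subset $J$ of $\{0,1\}^n$, the system $M_J$ has two initial vertices, carrying $u$ and $u'$. Under either action, $u'$ leads to the roots of the $T_w$ with $w\in J$, and $u$ leads to the other roots.

If $J=\{w\}$, the player wins by spelling $w$. If $|J|=2$, every strategy allows the trace $u'g^nz\notin W$.

After the first step, the knowledge set consists of the first states of all the roots. So the part of $\Delta_a(M_J)$ from there on is independent of $J$. Colour $w$ by the set of subformulas from which Even wins at the first state of $T_w$. Three distinct words $w_1,w_2,w_3$ have the same colour.

Compare $J=\{w_1\}$ with $J=\{w_1,w_2\}$. The vertex $u'$ leads to the same set of colours in both systems. So does $u$, because of $w_3$. Each position of the evaluation game whose moves take the first step thus has the same winner in both systems. The games before these positions are identical. Hence $\varphi$ has the same value in both systems, a contradiction. □

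PROPOSITION 10. *If $\mathcal A$ has a slide, no formula without past defines $W$.*

PROOF. Let $u$ be a nonempty word leading to $r$, and choose an ultimately periodic $z\in W_{r'}$. Suppose $\varphi$ defines $W$, and let $2^n>2|\varphi|$.

For $J\subseteq\{0,1\}^n$, the scheme of $M_J$ has an initial vertex $u$, vertices $g$ and $y$, and an exit $z$, each named after the word it carries. It also has a *core*, whose vertices are the binary words of length at most $n$ and all carry $\ell$. The edges are:

- under both actions, $u\to g$, $g\to g$ and $g\to y$;
- under both actions, from $y$ to every core vertex, and from every core vertex to $z$;
- under both actions, $\varepsilon\to w$ for each $w\in J$;
- under action $\alpha$ only, $\alpha w\to w$ within the core.

A play is losing exactly when it stays in the core forever.

Suppose $J=\{0,1\}^n$. As long as no exit is seen, a strategy produces a fixed sequence of actions at successive steps. The opponent stays in the core by always moving from $\varepsilon$ to the word spelled by the next $n$ actions. So $M_J$ is not winning.

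Suppose instead that $J$ omits some $w$. Then the player wins by playing $(w00)^\omega$. Indeed, a play that stays in the core visits $\varepsilon$ every $n+1$ steps, and $n+1$ is coprime to $n+2$. It eventually enters a word of $J$ just before the actions spell $w$, and must then exit.

For $J=\{0,1\}^n$, take a positional winning strategy of Odd in the evaluation game on $\Delta_a(M_J)$. From the third step until an exit, the possible vertices are $g$, $y$ and the whole core. Each state of a chain of $\varepsilon$ therefore lies in at most one knowledge set. Consequently there are at most $2|\varphi|$ positions at which Odd can choose an edge $\varepsilon\to w$, and some $w$ is never chosen.

Delete the edges $\varepsilon\to w$. No knowledge set changes, because $y$ leads to every core vertex. Odd's strategy is still available and Even has gained no move. So $\varphi$ is still false, although the system is now winning. □

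PROOF OF THEOREM 7. Combine Propositions 3, 8, 9 and 10. □

## 5. THE OBJECTIVES DEFINABLE BY NON-MIXING FORMULAS

THEOREM 11. *For an ω-regular objective $W$, the following are equivalent:*

1. *$W$ has $G_\delta$ sections.*
2. *A formula with past defines $W$ without a monitor.*
3. *A formula without past defines $W$ with a monitor whose only agent is $a$.*
4. *A non-mixing formula with past defines $W$ with an informed monitor.*
5. *For some monitor $\mathcal C$ and some formula $\varphi$ with past, both unrestricted, every finite or infinite system $M$ is winning iff $M\otimes\mathcal C\models\varphi$.*

The positive part combines Proposition 4 with the breakpoints of Miyano and Hayashi [13].

PROPOSITION 12. *Condition (1) implies (2), (3) and (5).*

PROOF. Take $L_j,B_j$ from Proposition 4. Write $\ominus\psi=\bigvee_\alpha\langle\alpha^-\rangle\psi$ and $\mathit{init}=\bigwedge_\alpha[\alpha^-]\mathit{false}$.

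Let $f_j$ say that the automaton for $B_j$ is in an accepting state after the current trace. This is expressible with past: use one fixpoint variable for each state, and follow the transitions with $\ominus$. Consider the positive equations
$$D_j=f_j\vee\ominus(D_j\wedge P_aD_j'),\qquad D_j'=\neg f_j\wedge\big(\mathit{init}\vee\ominus(D_j'\vee K_aD_j)\big).$$
By induction on the length of histories, they have a unique solution, in which $D'_j$ is the complement of $D_j$. Call a class a *$j$-breakpoint* if it satisfies $K_aD_j$. Thus $D_j$ says that $f_j$ has held since the last earlier breakpoint, or since the start if there is none.

A branch has infinitely many $j$-breakpoints iff all plays along it have their trace in $B_j$. To see this, suppose first that $f_j$ is eventually false on some play. After any subsequent breakpoint, that play remains outside $D_j$, so no further breakpoint occurs. Conversely, suppose there is no breakpoint from $I_i$ on. Each later class contains a history outside $D_j$, and its ancestors back to $I_i$ are outside $D_j$ as well. König's lemma gives a play on which $f_j$ is eventually false.

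Let $V$ say that, for every $j$ such that the sequence of $O$-components is in $L_j$, there are infinitely many $j$-breakpoints. A record is in $V$ iff all plays along the branch are winning. Proposition 6 yields (2). Finiteness of the system was not used, so (5) follows too.

For (3), announcements are sets of indices. The monitor is deterministic and shows nothing to the player. For each $j$ it stores the state of the automaton for $B_j$ and a bit $D_j$. The bit is true iff the current state is accepting, or the bit was previously true and $j$ has not just been announced. Add to $V$ the requirement that $j$ be announced exactly at the classes satisfying $K_aD_j$. Each strategy in $M$ extends in exactly one way to announcements obeying this rule, and the bits then agree with the sets defined above. □

For the negative part, fix a flower $g,\ell$ and a nonempty word $u$ leading to its state.

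A *game tree* $t$ assigns to each $w\in\{0,1\}^*$ an owner and a priority $\mathsf{pr}(w)\le d$. We turn it into a system $M(t)$ in which the opponent secretly bets on an odd priority. The vertices of its scheme are the pairs $(w,h)$, where $h$ is $\mathit{wait}$, $\mathit{done}$, or an odd number at most $d$. The initial vertex is $(\varepsilon,\mathit{wait})$ and carries $u$. Any other vertex carries $\ell$ if $h=\mathsf{pr}(w)$, and $g$ otherwise.

Under action $\alpha$, there are edges with signal $\beta$ from $(w,h)$ to $(w\beta,h')$. If Even owns $w$ then $\beta=\alpha$, and otherwise both values of $\beta$ are allowed. Moreover:

- $h'$ is arbitrary if $h=\mathit{wait}$;
- $h'=h$ if $h$ is a number and $h\ge\mathsf{pr}(w\beta)$;
- $h'=\mathit{done}$ in all other cases.

Over a given path of $t$, some play uses $\ell$ infinitely often iff the largest priority recurring on that path is odd. The signals tell the player exactly the path. Hence
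$$M(t)\text{ is winning for }W\iff\text{Even wins }t.\tag{1}$$
If $t$ is regular, we can merge non-initial vertices that have the same subtree and the same $h$. This gives a finite system with isomorphic histories.

Given a monitor $\mathcal C$, we code the histories of $M(t)\otimes\mathcal C$ by words over a finite alphabet $\Gamma$, which depends on $d$ but not on $t$. Each letter records the event and all components of the current state except $w$.

PROPOSITION 13. *For every monitor $\mathcal C$ and every formula $\varphi$ with past, there are $d$ and a game tree $t$ such that Even wins $t$ iff $M(t)\otimes\mathcal C\not\models\varphi$.*

PROOF. Dualize the evaluation game of $\varphi$, so that Even wins it iff the formula fails. Let $d\ge1$ bound its priorities. This bound depends only on $\varphi$.

For a game tree $t$, we unfold the dual game on $M(t)\otimes\mathcal C$ into a game tree $E(t)$. The dual game is finitely branching, and we order its moves using the codes over $\Gamma$.

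A terminal position becomes a tree of constant priority 0 or 1, according to its winner. Any other position becomes the smallest complete binary tree of positive height with at least as many leaves as there are moves. Its internal nodes belong to the owner of the position. Its root has the priority of the position, and its other internal nodes have priority 0. Its leaves are replaced by the unfoldings of the successors, in order, repeating the last one if needed. Finally, we put two dummy levels of priority 0 on top. Then
$$\text{Even wins }E(t)\iff M(t)\otimes\mathcal C\not\models\varphi.$$

A move changes the length of the current history by at most one, since epistemic moves are synchronous. The positions reached in $n$ moves, together with their available moves, therefore depend only on the labels of $t$ at depth at most $n+1$. These positions appear in $E(t)$ at depth at least $n+2$. Thus level $j$ of $E(t)$ depends only on the levels of $t$ of depth less than $j$. We can consequently construct, level by level, a tree with $t=E(t)$. □

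To obtain a finite counterexample we need a regularity property. Suppose that each agent $b$ has a surjective observation map $p_b:\Gamma\to\Omega_b$.

A *jumping game* on trees over $\Gamma^*$ is specified by finitely many *modes*, each with an owner and a priority. Its positions are the pairs (node, mode). The moves from an *ordinary* mode are given by MSO formulas. A *$b$-jump* mode $m$ has priority 0 and a designated next mode $m'$. From $(x,m)$, its owner moves to any $(y,m')$ with $p_b(y)=p_b(x)$.

The next proof summarizes parts of plays by their largest priority, as Walukiewicz does for pushdown games [17].

PROPOSITION 14. *Suppose that the agents with jump modes are pairwise comparable, and that each of their observation maps determines a surjection $p:\Gamma\to\Delta$. Then, for each mode $m$, one MSO formula defines in every tree of the form $\tau\circ p$ the set of $x$ such that Even wins from $(x,m)$.*

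PROOF. We use induction on the number of agents with jump modes. If there are none, the nested fixpoint defining the winning region is expressible in MSO.

Otherwise, let $b$ be a least informed such agent. Every tree $\tau\circ p$ factors through $p_b$, so we may assume $p=p_b$. A *hub* is a pair $(\xi,m)$ with $\xi\in\Omega_b^*$ and $m$ a $b$-jump mode. All positions $(x,m)$ with $p_b(x)=\xi$ have the same moves, and we identify them with this hub.

Let $n$ be the largest priority, and let $\bar X=(X_0,\ldots,X_n)$ be a tuple of sets of hubs. The game $G(\bar X)$ is played like the original one, except that it stops on reaching a hub. Even then wins iff that hub is in $X_k$, where $k$ is the largest priority seen. By storing $k$ in the mode, we can present $G(\bar X)$ as a jumping game on $(\tau,\bar X)\circ p_b$ with no $b$-jumps. The induction hypothesis applies to it.

Let $F(\bar X)$ be the set of hubs from which Even wins when one move is made and $G(\bar X)$ is then played. The operator $F$ is monotone. The statement $(\xi,m)\in F(\bar X)$ says that some node, or every node, over $\xi$ is winning in a given mode of $G(\bar X)$. It is thus an MSO property of $(\tau,\bar X,\{\xi\})\circ p_b$. By Lemma 1(1), it is an MSO property of $\tau,\bar X,\xi$. Hence
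$$U=\eta X_n\cdots\mu X_1.\nu X_0.\,F(\bar X)$$
is MSO-definable in $\tau$, where $\eta$ is $\nu$ if $n$ is even and $\mu$ otherwise.

The set $U$ is Even's winning region in the following summary game. At a hub $v$, Even chooses $\bar X$ with $v\in F(\bar X)$. Odd then chooses a number $k$ and a next hub in $X_k$, and priority $k$ is emitted. We check that this game has the same winner as the original one.

Suppose Even wins the original game from $v$, with a positional strategy. At each hub, she takes for $X_k$ the set of hubs that this strategy can reach next with largest priority $k$. These choices are legal. Every resulting infinite summary play comes from a play of her strategy with the same largest recurring priority, so she wins it.

Conversely, suppose she wins the summary game. She concatenates winning strategies for the successive games $G(\bar X)$. A play with finitely many hubs ends in one of these games, and she wins it. A play with infinitely many hubs has the same largest recurring priority as its summary.

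So $U$ is the set of hubs won by Even. It follows that she wins from an arbitrary position iff she wins $G(U,\ldots,U)$ from it. By Lemma 1(2), the preimage of $U$ is definable in $\tau\circ p_b$. We substitute its definition into the formulas given by the induction hypothesis. □

PROPOSITION 15. *If $\mathcal C$ is informed and $\varphi$ is a non-mixing formula with past, then, for each $d$, the set $\{t\mid M(t)\otimes\mathcal C\models\varphi\}$ is MSO-definable.*

PROOF. The observation functions induce maps $p_b$ on $\Gamma$, each of which determines $p_a$. The component $w$ of the current vertex is the sequence of signals received at the steps taken so far. Since $|g|=|\ell|$, a finite transducer $\rho$ as in Lemma 1 computes $w$ from the player's observations.

Label $\Gamma^*$ by $t\circ\rho\circ p_a$. In this tree, the set of codes of histories is MSO-definable. So are all non-epistemic moves of the evaluation game, including the backward ones. An epistemic move is a jump followed by a test, which the player who jumped loses if the target does not code a history.

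Treat the strongly connected components of the subformula graph from the bottom up. In a given component, positions belonging to lower components can be made terminal, with their winners given by MSO formulas already constructed. The agents that jump within the component are pairwise comparable. Proposition 14, with $p=p_a$, provides MSO formulas for its winning positions.

Therefore $M(t)\otimes\mathcal C\models\varphi$ is an MSO property of $t\circ\rho\circ p_a$. By Lemma 1(1), it is an MSO property of $t$. □

PROOF OF THEOREM 11. Proposition 12 derives conditions (2), (3) and (5) from condition (1). Each of (2) and (3) implies (4), since formulas with one agent are non-mixing.

If condition (1) fails, then $\mathcal A$ has a flower. Take any $\mathcal C$ and $\varphi$. By Proposition 13 and equivalence (1), the formula gives the wrong answer on some $M(t)$. This refutes (5).

Suppose moreover that $\mathcal C$ is informed and $\varphi$ is non-mixing. The game trees won by Even form an MSO-definable set. By Proposition 15, so do the trees $t$ for which $\varphi$ is wrong on $M(t)$. This set is nonempty, so it contains a regular tree. That tree yields a finite system on which $\varphi$ is wrong, which refutes (4). □

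## 6. DEFINING EVERY OBJECTIVE WITH COMMON KNOWLEDGE

THEOREM 16. *Every ω-regular objective is defined, over finite systems, by a formula without past with an informed monitor that has two auxiliary agents.*

We use the idea of bounded synthesis [10, 16]: in a finite system, a winning player can bound the number of accepting visits of an automaton for the complement of her objective. The comparison with this bound is carried out by two agents with overlapping observations. Overlapping observations are a familiar way to make common knowledge compute [12].

PROOF. Let $\mathcal B$ be a complete nondeterministic Büchi automaton for $\Sigma^\omega\setminus W$. Announcements are bits. Write $k_i$ for the bit announced on entering position $i$, with $k_0=0$.

The monitor guesses a run of $\mathcal B$ on the trace and, independently, a sequence of bits $s_0,s_1,\ldots$. Put $s_{-1}=0$. At position $i$ it stores the state of $\mathcal B$, the parity of $i$, the bits $s_{i-1},s_i,k_i$, and two flags:

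- $\mathit{exact}$: for all $j\le i$, we have $s_j=1$ iff the run is in an accepting state at position $j$;
- $\mathit{paid}$: for all $j<i$, we have $s_j\le k_j$.

The player observes only the action, with its announcement, and the view. Agents $b_0$ and $b_1$ observe these too. In addition, $b_0$ sees $s_{i-1}+s_i$ at even positions $i$, and $b_1$ sees it at odd positions. Writing $s$ for the current bit, put
$$\chi=\bigvee_{e\in\{0,1\}}\mu Z.\big((s=e)\wedge(\mathit{paid}\vee P_{b_0}Z\vee P_{b_1}Z)\big).$$

We claim that $\chi$ holds at a history ending in position $i$ iff
$$\sum_{j<i}s_j\le\sum_{j<i}k_j.\tag{2}$$
A move along $\sim_{b_0}$ or $\sim_{b_1}$ preserves the announcements. If it also preserves $s_i$, then it preserves the left-hand sum, because the pairs seen by the agent cover the positions up to $i-1$ or up to $i$. Since $\mathit{paid}$ implies (2), so does $\chi$.

Conversely, exchanging $s_{j-1}$ and $s_j$, for $0<j<i$, is invisible to one of the two agents. Every rearrangement of $s_0,\ldots,s_{i-1}$ can thus be reached without changing $s_i$. If (2) holds, some rearrangement satisfies $\mathit{paid}$. This proves the claim.

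Apply Proposition 6 with the indicator $\theta=K_a(\neg\mathit{exact}\vee\chi)$. Let $V$ say that 1 is announced finitely often and that $\theta$ holds from some point on.

Suppose a strategy ensures $V$. Take one of its plays in $M$ and any run of $\mathcal B$ on the trace. Choose the bits $s_i$ so that $\mathit{exact}$ always holds. By (2), the number of accepting visits is at most the finite number of announced 1s. So the trace is in $W$, and $M$ is winning.

Conversely, suppose $M$ is finite and winning. The sequences of actions and views that admit no losing play form an ω-regular set. Hence the player has a winning strategy with finite memory. The product of $M$, this memory and $\mathcal B$ is a finite graph, say with $N$ vertices, and it has no reachable cycle through an accepting state. Each of its paths from an initial vertex therefore makes at most $N$ accepting visits. The player ensures $V$ by following this strategy and announcing 1 on exactly the first $N$ transitions. □

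## 7. CONCLUSIONS AND COMMENTS

Under synchronous perfect recall, the ω-regular objectives fall into three decidable classes. The first is expressible in the epistemic μ-calculus as it stands. The second needs past operators or a monitor, and the bookkeeping of [2] extends to all of it. With informed monitors, the third is expressible over finite systems only by mixing the observations of different agents. Over arbitrary finitely branching systems it is not expressible with any monitor. The $ATL^*$ formula $\langle\!\langle a\rangle\!\rangle\Diamond\Box p$, with $p$ hidden, already has its objective in this third class.

One case remains open: non-mixing formulas over finite systems, with auxiliary agents who miss some of the player's observations. Such an agent can jump between different nodes on one level of the game tree, so Proposition 15 does not apply. We do not know whether these agents make further objectives definable.
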